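# Identifying the Closest Distribution From Stochastic Examples

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the problem of converging, from independent examples of an arbitrary source, to a member of a given list of distributions that is closest to the source in an $f$-divergence. We assume that $f$ vanishes only at 1 and that the least divergence is finite and attained. We determine which $f$ permit this with probability one for all lists, for all lists of stochastic context-free or regular grammars with a common language, and for all lists closed under averaging. In each case, every other $f$ has a list on which no positive probability can be guaranteed. For every unbounded divergence, including the Kullback-Leibler divergence, the best probability that can be guaranteed for lists of $k$ distributions is exactly $1/(1+1/2+\cdots+1/k)$.

## 1 Introduction

Angluin [1] applied Gold's criterion of identification in the limit [8] to probability distributions. She showed that the members of a computable list of distributions can be identified with probability one. Her Theorem 17 goes further and lets the source lie outside the list. If some member is closest to the source in the supremum distance, her machine converges to such a member with probability one. She closed by asking which notion of distance is the right one. She suggested that the limiting theory has little to say about this, because many notions behave well in the limit.

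Barron and Cover [3], Vitányi and Chater [14], and Barmpalias, Fang, and Stephan [2] developed the theory of exact identification for sources that belong to the model. For other sources the usual target is the member of least Kullback-Leibler divergence. Berk [4] proved that Bayesian inference approaches this target under regularity conditions, and Li [11] showed that convex models are especially well behaved. Grünwald and Langford [9] gave models on which Bayesian and minimum description length inference fail. Their examples leave open whether some other procedure succeeds. Høgsgaard and Pabbaraju [10] study agnostic identification when the hypotheses are languages rather than distributions.

We ask how far Angluin's theorem extends when distance is measured by an $f$-divergence, with $f$ vanishing only at 1, and the least divergence is finite and attained. Put $G(t)=f(t)/t$ for $t\ge1$. For each kind of list below, probability one is possible on every list of that kind if and only if $f(0)<\infty$ and the stated condition holds as $t\to\infty$ (Theorems 5 and 8).

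| Kind of list | Condition |
|---|---|
| arbitrary | $G$ is bounded |
| stochastic context-free grammars for one language | $1+G(2^t)\sim 1+G(t)$ |
| stochastic regular grammars for one language | $1+G(t^2)\sim 1+G(t)$ |
| closed under averaging | $1+G(2t)\sim 1+G(t)$ |

Otherwise there is a list of that kind on which no learner can guarantee any positive probability, even when the closest member is unique. The total variation, Hellinger, and Jensen-Shannon divergences pass all four tests. The Kullback-Leibler divergence passes only the last. The $\chi^2$ and reverse Kullback-Leibler divergences pass none. The limiting theory therefore distinguishes sharply among measures of difference.

For finite lists we find the exact loss. Let $H_k=1+1/2+\cdots+1/k$. Probability $1/H_k$ is achievable on every list of $k$ distributions, and for every unbounded divergence there is such a list on which nothing better is possible (Theorems 9 and 11). For the Kullback-Leibler divergence and two distributions with the same support, the best probability is either 1 or $2/3$, and we determine which (Theorem 12).

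The impossibility results apply to all learners, computable or not. The learners in Theorems 5 and 9 are computable when $f$ and the list are given effectively.

Several tools are borrowed. The use of closed sets to construct tests, and of Baire category to rule them out, follows Dembo and Peres [6]. The role of convexity is suggested by Li's work [11]. The learner for finite lists isolates one solution by a random restriction, an idea of Valiant and Vazirani [13]. The matching bound sums a harmonic series as in the lower bound for randomized paging [7].

## 2 Preliminaries

### 2.1 Distributions and lists

Distributions are on a countable set, coded by natural numbers. We write $\|D-D'\|=\sum_x|D(x)-D'(x)|$. A *list* is a finite or infinite sequence of distributions $Q_i$. It is *computable* if $Q_i(x)$ can be approximated to any given accuracy, uniformly in $i$ and $x$.

All stochastic grammars have rational rule probabilities, and their derivations terminate with probability one. A grammar is *regular* if each right-hand side is a terminal string followed by at most one nonterminal. We consider four kinds of list.

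1. An *arbitrary* list is unrestricted.
2. A *context-free* list is given by stochastic context-free grammars that all generate the same language.
3. A *regular* list is a context-free list whose grammars are regular.
4. A *convex* list contains $(Q+Q')/2$ whenever it contains $Q$ and $Q'$.

For the second and third kinds, computability means that the $i$th grammar can be computed from $i$. The distributions are then computable as well [1, proof of Corollary 16].

### 2.2 Divergences

Throughout, $f:(0,\infty)\to[0,\infty)$ is convex and vanishes exactly at 1. Let $G(t)=f(t)/t$ for $t\ge1$, and $G(t)=0$ for $t\le1$. Then $f$ is nonincreasing on $(0,1]$ and $G$ is nondecreasing. We write $f(0)$ and $G(\infty)$ for the limits, which may be infinite.

Let $F(p,q)=qf(p/q)$ for $q>0$, and $F(p,0)=pG(\infty)$, with $0\cdot\infty=0$. The *divergence* of a source $D$ from a hypothesis $Q$ is
$$d(D,Q)=\sum_xF(D(x),Q(x)).$$
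The function $F$ is jointly convex and homogeneous of degree one. For $q>0$ it is continuous in $p$, as a map into $[0,\infty]$. We often use
$$pG(p/q)\le F(p,q)\le pG(p/q)+f(0)q, \tag{1}$$
where $pG(p/q)$ is 0 if $p=0$.

The divergence is *bounded* if $f(0)$ and $G(\infty)$ are both finite. The Kullback-Leibler divergence is given by $f(t)=t\log t-t+1$, with natural logarithms.

### 2.3 The criterion of success

A *learner* makes a sequence of guesses. Its $n$th guess is a measurable function of its coin tosses and the first $n$ examples, which are drawn independently from the source. An *inductive inference machine* is a computable learner. The machines of [1] have this form if we take the $n$th guess to be the latest output within $n$ steps.

A source $D$ is *admissible* for a list if $\inf_i d(D,Q_i)$ is finite and attained. The members attaining it are *closest* to $D$. A learner *EX-approaches the list with probability $p$* if, for every admissible $D$, its guesses converge to the index of a closest member with probability at least $p$.

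For a fixed learner, let $a_{i,N}(D)$ be the probability that all guesses from the $N$th on equal $i$. The probability of converging to $i$ is $\sup_N a_{i,N}(D)$. Our lower bounds use two further facts.

**(A)** Each set $\{D:a_{i,N}(D)\ge c\}$ is closed under $\|\cdot\|$. Indeed, $a_{i,N}$ is the infimum over $M$ of the probability that guesses $N,\ldots,M$ equal $i$, and each of these probabilities is continuous in $D$.

**(B)** For distinct indices $i_1,\ldots,i_r$ and any $N_1,\ldots,N_r$, we have $\sum_m a_{i_m,N_m}(D)\le1$, because the events are disjoint.

### 2.4 Flatness

Let $h$ be nondecreasing, with $h(t)\ge t$ for large $t$. We call $f$ *$h$-flat* if $f(0)<\infty$ and
$$\lim_{t\to\infty}\frac{1+G(h(t))}{1+G(t)}=1.$$
In that case, for every $\epsilon>0$ there is a constant $c$ such that
$$G(h(t))\le(1+\epsilon)G(t)+c\quad\text{for all }t\ge0. \tag{2}$$
The same then holds for each iterate $h^r$.

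We say that $f$ *suits* arbitrary lists if the divergence is bounded. It suits context-free, regular, or convex lists if it is $h$-flat for $h(t)=2^t$, $t^2$, or $2t$, respectively. These four conditions are successively weaker. The growth rates $\log^*t$, $\log\log t$, and $\log t$ for $G$ separate them.

We call $f$ *effective* if the following hold:

- $f$ is computable on $(0,\infty)$;
- $f(0)$ and $G(\infty)$ are computable when finite;
- for each of the three functions $h$ for which $f$ is flat, the constant in (2) can be computed from $\epsilon$.

All the divergences named in the introduction are effective. We write the positive proofs for effective $f$ and computable lists. They relativize to any oracle, so without these assumptions they still produce a learner.

## 3 Approaching with probability one

### 3.1 Estimating from below

A *box* is a set of distributions defined by finitely many constraints $a<D(x)<b$ with rational endpoints. A function $\Phi$ from distributions to $(-\infty,\infty]$ is *lower semicomputable* if there is a recursively enumerable set of *certificates* $(B,r)$, with $B$ a box and $r$ rational, such that
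$$\Phi(D)=\sup\{r:(B,r)\text{ is a certificate and }D\in B\}.$$
This property is preserved by suprema of uniform sequences, by sums of uniform sequences of nonnegative functions, and by adding a computable constant.

The function $F(s,1-s)$ is computable on $(0,1)$, monotone on each side of $1/2$, and continuous into $[0,\infty]$ at the endpoints. By homogeneity, $F(p,q)$ can be approximated from below, given approximations to $p$ and $q$. Hence $d(\cdot,Q)$ is lower semicomputable, uniformly in $Q$. If $f(0)<\infty$, then $F$ is computable where $q>0$. If the divergence is bounded, then $F$ is computable on all of $[0,1]^2$.

**Lemma 1** *Let $\Phi_0,\Phi_1,\ldots$ be uniformly lower semicomputable. There are estimates $\Phi_m\langle n\rangle$, computable from $n$ examples, such that for every source $D$ the following hold with probability one. For every $m$, $\Phi_m\langle n\rangle\to\Phi_m(D)$, and $\Phi_m\langle n\rangle\le\Phi_m(D)$ for all large $n$.*

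*Proof.* Let $D\langle n\rangle$ be the empirical distribution and let $I(n)=1/\lfloor n^{1/3}\rfloor$. By [1, Lemma 14], with probability one
$$\sup_x|D\langle n\rangle(x)-D(x)|\le I(n)\quad\text{for all large }n.$$
Say that a box passes at time $n$ if each of its constraints satisfies $a+I(n)<D\langle n\rangle(x)<b-I(n)$. Let $\Phi_m\langle n\rangle$ be the largest $r$ among the certificates for $\Phi_m$ that are enumerated within $n$ steps and whose boxes pass. If there is none, let it be $-\infty$.

For all large $n$, every passing box contains $D$. Conversely, each box containing $D$ passes for all large $n$. Both claims follow. □

**Lemma 2** *Let $\Phi_0,\Phi_1,\ldots$ be uniformly lower semicomputable, with computable labels $i(m)$. Suppose every admissible $D$ has $\Phi_m(D)\le0$ for some $m$, and that $\Phi_m(D)\le0$ implies that $Q_{i(m)}$ is closest to $D$. Then some inductive inference machine EX-approaches the list with probability one.*

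*Proof.* At time $n$, guess $i(m)$ for the least $m\le n$ with $\Phi_m\langle n\rangle\le0$, if there is one. By Lemma 1, this $m$ converges with probability one to the least $m$ with $\Phi_m(D)\le0$. □

### 3.2 Comparing two hypotheses

A difference of two divergences need not be lower semicomputable. The following condition lets us compare them nevertheless.

Suppose $f(0)<\infty$. We say that $Q$ *controls* $Q'$ if for each rational $\epsilon>0$ there are a constant $c$ and a function $w\ge0$, with $W=\sum_xw(x)Q(x)$ finite, such that
$$F(p,q')\le(1+\epsilon)F(p,q)+cp+w(x)q+f(0)q' \tag{3}$$
for all $x$ and all $p\in[0,1]$. Here $q=Q(x)$ and $q'=Q'(x)$. In the effective setting we require $c$, $w$, and $W$ to be computable from $\epsilon$.

**Lemma 3** *If $Q$ controls $Q'$, then for each integer $m\geq 0$ there is a lower semicomputable $\Phi$, obtained uniformly from the data, such that*
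$$\Phi(D)\le0\iff d(D,Q)\le\min\{m,\ d(D,Q')\}.$$

*Proof.* Fix $\epsilon$, and let $u_x(p)$ be the right side of (3) minus the left side. If the divergence is bounded, $u_x$ is nonnegative and computable.

Otherwise $G(\infty)=\infty$, and we define $u_x=0$ when $q=0$. When $q>0$, inequality (3) forces $q'>0$. So $u_x$ is nonnegative, and it can be computed once $q>0$ has been verified. It is therefore lower semicomputable. Moreover, if $d(D,Q)<\infty$, then $q=0$ implies $D(x)=0$, and the original formula also gives $u_x(D(x))=0$.

In both cases
$$\Psi_\epsilon(D)=\sum_xu_x(D(x))-c-W-f(0)$$
is lower semicomputable. Whenever $d(D,Q)$ is finite, so is $d(D,Q')$, by (3), and
$$\Psi_\epsilon(D)=(1+\epsilon)d(D,Q)-d(D,Q').$$
Thus, if $d(D,Q)\le m$, we have $d(D,Q)\le d(D,Q')$ exactly when $\Psi_\epsilon(D)\le\epsilon m$ for all $\epsilon$. Let $\Phi$ be the supremum of $d(\cdot,Q)-m$ and all the functions $\Psi_\epsilon-\epsilon m$. □

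### 3.3 The four kinds of list

We need one fact about grammars. Its proof is in the Appendix.

**Lemma 4** *Let $Q$ and $Q'$ be given by stochastic context-free grammars for the same language $L$, and let $h(t)=2^t$. There are an integer $r$ and a function $\tau\ge2$ such that*
$$1/Q'(x)\le h^r(\tau(x))\ \text{ for all }x\in L,\qquad\sum_x\tau(x)^2Q(x)<\infty.$$
*The integer, the function, and the sum are computable from the grammars. If the grammars are regular, the same holds with $h(t)=t^2$.*

**Theorem 5** *Suppose $f$ suits one of the four kinds of list. Then every list of that kind can be EX-approached with probability one. If $f$ is effective and the list is computable, an inductive inference machine does so.*

*Proof.* For convex lists put $Q_{ij}=(Q_i+Q_j)/2$. For the other kinds put $Q_{ij}=Q_j$. If $d(D,Q_i)$ is finite, then $Q_i$ is closest to $D$ if and only if $d(D,Q_i)\le d(D,Q_{ij})$ for all $j$. In the convex case, necessity holds because $Q_{ij}$ is in the list, and sufficiency holds because $d(D,\cdot)$ is convex.

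We show that $Q_i$ controls $Q_{ij}$, uniformly in $i$ and $j$. Write $q=Q_i(x)$ and $q'=Q_{ij}(x)$.

For arbitrary lists, (1) gives (3) with $c=G(\infty)$ and $w=0$.

For convex lists we have $q'\ge q/2$, so (1) and (2) give
$$F(p,q')\le pG(2p/q)+f(0)q'\le(1+\epsilon)F(p,q)+cp+f(0)q'.$$

For lists of grammars, (3) is trivial outside the common language. Inside it, take $r$ and $\tau=\tau(x)$ from Lemma 4, and take $c$ from (2) for the iterate $h^r$. There are two cases.

If $p\ge\tau q$, then $p/q'\le h^r(\tau)\le h^r(p/q)$. Hence
$$pG(p/q')\le(1+\epsilon)F(p,q)+cp.$$

Suppose $p<\tau q$. Since $h(t)\ge2t$ for $t\ge2$, iterating (2) with $\epsilon=1$ gives a constant $C$, depending only on $f$, with $G(t)\le Ct$ for $t\ge2$. Hence
$$pG(p/q')\le\tau q\,G(h^r(\tau))\le\big((1+\epsilon)C+c\big)\tau^2q.$$
Together with (1), the two cases give (3) with $w=((1+\epsilon)C+c)\tau^2$.

Finally, for each $i$ and $m$, take the supremum over $j$ of the functions that Lemma 3 provides for $Q_i$, $Q_{ij}$, and $m$. Give it the label $i$. These functions satisfy the hypotheses of Lemma 2. □

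## 4 Lists that cannot be approached

### 4.1 Motivation: a rare long string

Consider the two stochastic regular grammars
$$A\to aA\ (1/16)\mid a\ (15/16),\qquad B\to aB\ (1/2)\mid a\ (1/2).$$
They give $a^n$ the probabilities $\alpha_n=15\cdot16^{-n}$ and $\beta_n=2^{-n}$. Suppose the source gives one long string $a^n$ the probability $1/n$. For the Kullback-Leibler divergence,
$$F(1/n,\alpha_n)\to\log16,\qquad F(1/n,\beta_n)\to\log2.$$
This string shifts the comparison by about $\log8$, although it is unlikely to appear in a sample of size much less than $n$. Both divergences grow by only a bounded amount. That matters because we shall make infinitely many such changes, and the final source must be admissible.

### 4.2 Unstable pairs

Let $\alpha$ and $\beta$ be everywhere positive distributions on $\{1,2,\ldots\}$. The pair is *unstable* if $d(\alpha,\beta)<\infty$ and there is $\theta<1$ with the following property. For all $E>0$ and $\eta>0$ there are $n>1/\eta$ and $0<v<\eta$ such that
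$$F(v,\alpha_n)=E,\qquad F(v,\beta_n)\le\theta E. \tag{4}$$

**Lemma 6** *If $f$ does not suit arbitrary lists, there is an unstable pair, which is computable if $f$ is effective. If $f$ does not suit context-free lists, or regular lists, there is an unstable pair generated on the strings $a^n$ by grammars of that kind.*

*Proof.* Suppose first that $f(0)=\infty$. Take
$$\beta_n=2^{-n},\qquad\alpha_1=1/4,\qquad\alpha_n=\tfrac32\,2^{-n}\quad(n\ge2). \tag{5}$$
Both distributions are generated by regular grammars. Their ratio takes only two values, so $d(\alpha,\beta)<\infty$. For large $n$, continuity gives $0<v<\beta_n$ with $F(v,\alpha_n)=E$. Since $f$ is nonincreasing on $(0,1]$, we have $F(v,\beta_n)\le\beta_nf(v/\alpha_n)=2E/3$. This pair serves for all three kinds.

Now suppose that $f(0)<\infty$ and that $f$ is not $h$-flat, for some $h$. We claim that the pair is unstable whenever $\beta$ is decreasing and
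$$\alpha_n\le\beta_{n+1}/h(1/\beta_{n+1})\quad\text{for all large }n. \tag{6}$$
Eventually $\alpha_n\le\beta_n$, so $d(\alpha,\beta)<\infty$.

Since flatness fails, $G$ is unbounded, and there is $\kappa>1$ such that $G(h(t))\ge\kappa G(t)$ for arbitrarily large $t$. For such a $t$, put $v'=E/(\kappa G(t))$, and let $n$ be the largest index with $\beta_n\ge v'/t$. As $t$ grows, $v'\to0$ and $n\to\infty$.

For large $t$ we have $\beta_{n+1}<v'/t\le\min\{v',1/t\}$. Then (6) gives $v'/\alpha_n\ge h(t)$, so
$$F(v',\alpha_n)\ge v'G(h(t))\ge E.$$
Since $F(\alpha_n,\alpha_n)=0$, some $v\in(\alpha_n,v']$ has $F(v,\alpha_n)=E$. By (1),
$$F(v,\beta_n)\le v'G(t)+f(0)\beta_n=E/\kappa+f(0)\beta_n.$$
This proves the claim, with $\theta=(1+1/\kappa)/2$. It remains to satisfy (6) for each kind.

*Regular lists.* The pair of Section 4.1 satisfies (6) for $h(t)=t^2$.

*Context-free lists.* Let $h(t)=2^{\sqrt t}$. Since $h(h(t))\ge2^t$ for large $t$, $f$ is not $h$-flat. Keep $\alpha_n=15\cdot16^{-n}$, and let $\beta$ be generated by $B\to BB\ (1/2)\mid a\ (1/2)$. This critical branching process terminates with probability one, and
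$$\beta_n=\frac1n\binom{2n-2}{n-1}2^{1-2n}$$
is decreasing and of order $n^{-3/2}$. The right side of (6) is therefore $2^{-O(n^{3/4})}$, and (6) holds.

*Arbitrary lists.* Here $G$ is unbounded. Choose a nondecreasing integer-valued $h(t)\ge t$, depending only on $\lceil t\rceil$, with $G(h(t))\ge2G(t)+1$. This can be done computably when $f$ is effective. Take $\beta_n=2^{-n}$, define $\alpha_n$ by equality in (6) for $n\ge2$, and give $\alpha_1$ the remaining mass. □

### 4.3 The lower bound

We next combine infinitely many copies of a pair into one list. Let $\alpha\ne\beta$ be everywhere positive, with $d(\alpha,\beta)<\infty$. Let $\Lambda$ be either $\{0,1\}$ or the set of rationals in $[0,1]$. For a positive sequence $u$, put
$$\gamma_\lambda=(1-\lambda)\beta+\lambda\alpha,\qquad\phi_u(\lambda)=\sum_nF(u_n,\gamma_\lambda(n)).$$

The domain consists of a point $*$ and all pairs $(j,n)$ of positive integers. For each sequence $\boldsymbol\lambda=(\lambda_1,\lambda_2,\ldots)$ in $\Lambda$ with finitely many nonzero terms, define
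$$Q_{\boldsymbol\lambda}(*)=1/2,\qquad Q_{\boldsymbol\lambda}(j,n)=2^{-j-1}\gamma_{\lambda_j}(n).$$
The *product list* contains each $Q_{\boldsymbol\lambda}$ once.

**Lemma 7** *Suppose there are positive sequences $u^1,u^2,\ldots$, each differing from $\alpha$ in one entry, such that*

1. $\|u^m-\alpha\|\le2^{-m}$;
2. $\sup_m\phi_{u^m}(0)<\infty$;
3. $\phi_{u^m}(\lambda)>\phi_{u^m}(0)$ *for every nonzero $\lambda\in\Lambda$.*

*Then no learner EX-approaches the product list with any probability $p>0$. This remains true if we consider only sources that have a unique closest member and finite divergence from every member.*

*Proof.* Put $u^\infty=\alpha$. For a sequence $z$ with terms in $\{1,2,\ldots,\infty\}$, let
$$D_z(j,n)=2^{-j-1}u^{z_j}_n,$$
and give $*$ the remaining mass, which is at least $1/4$. By condition 1, $D_z$ depends continuously on $z$, where $z$ has the product topology and $\infty$ is the limit of the integers.

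For a finite set $J$, let $Z_J$ consist of those $z$ with $z_j=\infty$ exactly when $j\in J$. For $z\in Z_J$, homogeneity gives
$$d(D_z,Q_{\boldsymbol\lambda})=F(D_z(*),1/2)+\sum_j2^{-j-1}\phi_{u^{z_j}}(\lambda_j).$$
By convexity $\phi_\alpha(\lambda)\le d(\alpha,\beta)$, so every term is finite. Condition 2 makes the sum finite.

The function $\phi_\alpha$ vanishes only at 1, and each $\phi_{u^m}$ has its unique minimum on $\Lambda$ at 0. So the unique closest member is the one for which $\boldsymbol\lambda$ is the indicator of $J$. Call its index $i(J)$.

Each $Z_J$ is a countable product of discrete spaces, so it satisfies the Baire category theorem. Its *cylinders*, obtained by fixing finitely many coordinates, form a base.

Suppose a learner succeeds with probability $p>0$ on all these sources. Any cylinder of $Z_J$ is covered by the countably many sets
$$C_{J,N}=\{z:a_{i(J),N}(D_z)\ge p/2\}.$$
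By (A), these sets are closed in the whole product space. So one of them contains a subcylinder of the given cylinder.

Choose a coordinate $j\notin J$ that this subcylinder does not fix. Letting $z_j$ tend to $\infty$ shows that the closure of the subcylinder contains a cylinder of $Z_{J\cup\{j\}}$. This new cylinder lies in $C_{J,N}$, and in every closed set that contained the given one.

Start from $J=\emptyset$ and repeat this step $r$ times. We obtain a source on which the learner converges to each of $r$ distinct indices with probability at least $p/2$. For $r>2/p$ this contradicts (B). □

We can now prove the converse of Theorem 5.

**Theorem 8** *Suppose $f$ does not suit one of the four kinds of list. Then there is a list of that kind, computable if $f$ is effective, that no learner EX-approaches with any probability $p>0$. This holds even for sources that have a unique closest member and finite divergence from every member.*

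*Proof.* For the first three kinds, take the pair from Lemma 6 and let $\Lambda=\{0,1\}$. Fix $E>d(\alpha,\beta)/(1-\theta)$. With $n$ and $v$ as in (4), let $u$ be $\alpha$ with its $n$th entry replaced by $v$. Then
$$\phi_u(0)\le d(\alpha,\beta)+\theta E<E=\phi_u(1),$$
and $\|u-\alpha\|$ can be made arbitrarily small. So Lemma 7 applies.

To obtain grammars, code $*$ by the empty string and $(j,n)$ by $b^ja^n$. Let $A$ and $B$ generate $\alpha$ and $\beta$. Use nonterminals $S_0,S_1,\ldots$, with start symbol $S_0$ and rules $S_j\to bS_{j+1}$ of probability $1/2$. With the remaining probability, $S_0$ produces the empty string, and each other $S_j$ produces $A$ or $B$ according as $\lambda_j$ is 1 or 0. The $S_j$ with $j\geq 1$ beyond the last nonzero $\lambda_j$ can be merged. This gives finite grammars of the required kind, all with the same language.

For convex lists, let $\Lambda$ be the rationals in $[0,1]$, so that the product list is convex. We shall use $\beta_n=2^{-n}$ and an $\alpha$ with every ratio $\alpha_n/\beta_n$ in $\{1/2,3/2\}$. Since $f$ is locally Lipschitz, there is then a constant $K$ such that $F(\alpha_l,\gamma_\lambda(l))$ is $K\beta_l$-Lipschitz in $\lambda\in[0,1]$ for every $l$.

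Again let $u$ be $\alpha$ with its $n$th entry replaced by some $v$, and put $b(\lambda)=F(v,\gamma_\lambda(n))$. Then
$$\phi_u(0)\le d(\alpha,\beta)+b(0),\qquad\phi_u(\lambda)-\phi_u(0)\ge b(\lambda)-b(0)-K\lambda. \tag{7}$$
The function $b$ is convex on the whole interval where $\gamma_\lambda(n)>0$, including its negative part.

Suppose $f(0)=\infty$. Use the pair (5), so that $\gamma_{-1}(n)=\beta_n/2$ for $n\ge2$. Fix $E>2K$. For large $n$, choose $0<v<\beta_n/2$ with $b(0)=E$. Then
$$b(-1)=(\beta_n/2)f(2v/\beta_n)\le E/2.$$
By convexity, $b(\lambda)-b(0)\ge\lambda E/2>K\lambda$ for $0<\lambda\le1$.

Suppose instead that $f(0)<\infty$. Then $G$ is unbounded, and for some $\kappa>1$ we have $G(2t)\ge\kappa G(t)$ for arbitrarily large $t$. Take $\alpha_1=3/4$ and $\alpha_n=\beta_n/2$ for $n\ge2$, so that $\gamma_{-2}(n)=2\beta_n$. Fix $E>2K/(1-1/\kappa)$. For a large such $t$, choose $n$ with $E\le\beta_nf(2t)<2E$, and put $v=2t\beta_n$. Then
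$$b(0)=vG(2t)\in[E,2E),\qquad b(-2)=vG(t)\le b(0)/\kappa.$$
By convexity, $b(\lambda)-b(0)\ge\lambda(1-1/\kappa)E/2>K\lambda$ for $0<\lambda\le1$. As $t$ grows, $n\to\infty$ and $v<2E/G(2t)\to0$.

In both cases, (7) shows that these sequences $u$ satisfy conditions 2 and 3 of Lemma 7. A subsequence of them satisfies condition 1. □

## 5 Finite lists

On a list of $k$ distributions, a blind guess succeeds with probability at least $1/k$. If the closest member is unique, Lemma 1 finds it with probability one. The difficulty is that a learner must also converge when several members tie. In this section the indices are $1,\ldots,k$, and $d_i(D)$ denotes $d(D,Q_i)$.

### 5.1 A probabilistic learner

**Theorem 9** *For every $f$, every list of $k$ distributions can be EX-approached with probability $1/H_k$. If $f$ is effective and the list is computable, a probabilistic inductive inference machine does so.*

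*Proof.* Choose $m\in\{1,\ldots,k\}$ with probability $1/(mH_k)$. Order the indices uniformly at random, and let $S$ consist of the first $m$. At time $n$, guess an $i\in S$ that minimizes the estimate $d_i\langle n\rangle$ of Lemma 1.

Let $T$ be the set of closest indices for an admissible source. If $|S\cap T|=1$, the guesses converge to that common element with probability one.

Let $\pi_m$ be the probability that the first element of $T$ in the random order is at position $m$. Given that exactly one of the first $m$ positions belongs to $T$, it is the last of them with probability $1/m$. So, given $m$, the probability that $|S\cap T|=1$ is $m\pi_m$. Therefore
$$\Pr(|S\cap T|=1)=\sum_m\frac{m\pi_m}{mH_k}=\frac1{H_k}.\qquad\square$$

### 5.2 A matching bound

Suppose $Q_1,\ldots,Q_k$ have the same support. Let $X$ be the set of sources that have exactly this support and have every $d_i$ finite. We give $X$ the metric
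$$\rho(D,D')=\|D-D'\|+\sum_i\sum_x\big|F(D(x),Q_i(x))-F(D'(x),Q_i(x))\big|.$$
Each difference $d_i-d_j$ is 1-Lipschitz for $\rho$. Let $X_T$ consist of the sources in $X$ whose set of closest indices is exactly $T$.

Each $X_T$ satisfies the Baire category theorem. To see this, first allow sources with smaller support. A $\rho$-Cauchy sequence converges in $\ell_1$, and so do its $k$ sequences of $F$-values. By continuity of $F(\cdot,q)$, the latter limits are the $F$-values of the limiting source. The enlarged space is therefore complete, and $X_T$ is a $G_\delta$ subset of it.

We call the list *steerable* if $X_{\{1,\ldots,k\}}$ is nonempty and there is a constant $A$ with the following property. For all $D\in X$, indices $i$, and $y,\eta>0$, some $D'\in X$ satisfies $\|D-D'\|<\eta$, $\rho(D,D')\le Ay$, and
$$(d_i-d_j)(D')=(d_i-d_j)(D)+y\quad\text{for all }j\ne i.$$
We say that $D'$ is obtained by *handicapping $i$ by $y$*. Differences not involving $i$ are unchanged.

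**Lemma 10** *No learner EX-approaches a steerable list of $k$ distributions with probability greater than $1/H_k$.*

*Proof.* We first prove a claim. Let $|T|\ge2$, let $i\in T$, and let $V$ be a nonempty $\rho$-open subset of $X_T$. Then the $\|\cdot\|$-closure of $V$ contains a nonempty $\rho$-open subset of $X_{T-\{i\}}$.

Fix $D\in V$. Choose $r>0$ so that the open $\rho$-ball of radius $r$ about $D$ has two properties. Throughout the ball, every index in $T$ has smaller divergence than every index outside $T$. Also, the ball meets $X_T$ only in $V$. Put $r'=r/(1+kA)$ and
$$U=\{D'\in X_{T-\{i\}}:\rho(D,D')<r'\}.$$
Handicapping $i$ by a small amount shows that $U$ is nonempty.

Let $D'\in U$. The gap $y=d_i(D')-d_l(D')$ is the same for all $l\in T-\{i\}$, and $0<y<r'$. Handicap each such $l$ by $y$, in turn. The resulting source has all indices of $T$ tied, and its $\rho$-distance from $D$ is less than $r'+kAr'=r$. It therefore belongs to $V$. Its $\|\cdot\|$-distance from $D'$ can be made arbitrarily small. This proves the claim.

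Now suppose a learner succeeds with probability $p>0$, and fix $0<p'<p$. We treat $m=k,k-1,\ldots,1$ in turn. At stage $m$ we have a set $T$ of size $m$ and a nonempty open $U\subseteq X_T$. Initially $U=X_{\{1,\ldots,k\}}$.

For each source in $U$, the learner converges to some particular $i\in T$ with probability at least $p/m$. So $U$ is covered by the countably many sets
$$\{D:a_{i,N}(D)\ge p'/m\},\qquad i\in T,\ N\ge1.$$
By (A) these are closed under $\|\cdot\|$, and hence under $\rho$. One of them, say the one for $i_m$ and $N_m$, therefore contains a nonempty open $V\subseteq U$.

If $m>1$, apply the claim to $V$ and $i_m$ to obtain the next $U$, with $T-\{i_m\}$ as the next $T$. This $U$ lies in all the closed sets selected so far, because $V$ does.

At the end, the indices $i_1,\ldots,i_k$ are distinct, and any source $D$ in the last $V$ has $a_{i_m,N_m}(D)\ge p'/m$ for every $m$. By (B), $p'H_k\le1$. Letting $p'$ tend to $p$ completes the proof. □

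**Theorem 11** *Let $k\ge2$. If the divergence is unbounded, there is a list of $k$ distributions for which the best achievable probability is exactly $1/H_k$. The list is computable if $f$ is effective. If $f$ does not suit context-free lists, or regular lists, it can be chosen of that kind.*

*Proof.* Take the unstable pair from Lemma 6, and put $\bar\alpha_n=\alpha_n/(2k)$ and $\bar\beta_n=\beta_n/(2k)$. By homogeneity, property (4) also holds for these scaled sequences. For $1\le i,j\le k$, define
$$Q_j(*)=1/2,\qquad Q_j(i,n)=\begin{cases}\bar\alpha_n&\text{if }i=j,\\ \bar\beta_n&\text{if }i\ne j.\end{cases}$$
With $(i,n)$ coded by $b^ia^n$ and $*$ by the empty string, this list is of the required kind. By Theorem 9 and Lemma 10, it suffices to show that it is steerable.

The source with $D(*)=1/2$ and $D(i,n)=\bar\alpha_n$ for all $i$ belongs to $X_{\{1,\ldots,k\}}$. Next put $\sigma_n(p)=F(p,\bar\alpha_n)-F(p,\bar\beta_n)$. For every $D\in X$,
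$$d_i(D)-d_j(D)=\sum_n\sigma_n(D(i,n))-\sum_n\sigma_n(D(j,n)). \tag{8}$$

Given $D$, $i$, and $y$, put $E=2y/(1-\theta)$. Take $n$ large and $v$ small as in (4), so that $\sigma_n(v)\ge2y$. Let $p_0=D(i,n)$. The numbers $p_0$, $F(p_0,\bar\alpha_n)$, and $F(p_0,\bar\beta_n)$ are terms of convergent series, so they tend to zero as $n$ grows.

For large $n$, the intermediate value theorem therefore gives a $p$ between $p_0$ and $v$ with $\sigma_n(p)=\sigma_n(p_0)+y$. By convexity, $F(p,\bar\alpha_n)$ and $F(p,\bar\beta_n)$ are at most $E$.

Obtain $D'$ from $D$ by changing the mass at $(i,n)$ to $p$ and compensating at $*$. As $n$ grows and $v$ shrinks, $\|D-D'\|$ tends to zero, so $D'\in X$. By (8), this handicaps $i$ by $y$. The point $(i,n)$ contributes at most $kE$ to the double sum defining $\rho(D,D')$, and the contribution of $*$ tends to zero. Hence $A=2(k+1)/(1-\theta)$ suffices. □

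For example, under the Kullback-Leibler divergence there are two stochastic regular grammars for which the best probability is $2/3$, three for which it is $6/11$, and four for which it is $12/25$.

### 5.3 Two hypotheses and the Kullback-Leibler divergence

For this divergence we can classify individual pairs. The condition is an exponential moment condition, of the type that governs the continuity of a mean on sets of bounded relative entropy; compare Schied [12]. Learners in this subsection need not be computable.

**Theorem 12** *Let $Q_1$ and $Q_2$ have the same support, and let $\ell=\log(Q_1/Q_2)$ on that support. Under the Kullback-Leibler divergence, the pair can be EX-approached with probability one if*
$$\sum_xQ_1(x)e^{s\ell(x)}<\infty\ \text{ for all }s>0,\qquad\text{or}\qquad\sum_xQ_2(x)e^{-s\ell(x)}<\infty\ \text{ for all }s>0.$$
*Otherwise the best achievable probability is exactly $2/3$.*

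*Proof.* Suppose the first condition holds; the second is symmetric. Write $q=Q_1(x)$ and $q'=Q_2(x)$. Young's inequality gives $py\le F(p,q)+qe^y$ for all real $y$. Taking $y=\ell(x)/\epsilon$, we get
$$F(p,q')=F(p,q)+p\ell(x)+q'-q\le(1+\epsilon)F(p,q)+\epsilon e^{\ell(x)/\epsilon}q+q'.$$
So $Q_1$ controls $Q_2$. We work relative to an oracle for the data. By Lemma 3, each set $\{d_1\le\min(m,d_2)\}$ has the form $\{\Phi\le0\}$. Give these sets the label 1.

Every other admissible source has $d_2\le r<d_1$ for some rational $r$. The set $\{d_1>r\}$ is a countable union of boxes. It is therefore also a countable union of sets defined by finitely many non-strict constraints $a\le D(x)\le b$. The intersection of each such set with $\{d_2\le r\}$ has the form $\{\Phi\le0\}$. Give these intersections the label 2, and apply Lemma 2.

Now suppose that both conditions fail. By Theorem 9 and Lemma 10, it suffices to show that the pair is steerable.

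On $X$ we have $d_2(D)-d_1(D)=\mathbb E_D\ell$. The normalization of $\min(Q_1,Q_2)$ belongs to $X$. Since $\ell$ takes both signs, mixing this source with a suitable point mass gives a source in $X_{\{1,2\}}$.

We show how to handicap 2 by $y$; the other case is symmetric. Fix $s>0$ with $\sum Q_1e^{s\ell}=\infty$. For each $L>0$, there is a finite set $S\subseteq\{\ell>L\}$ with $Z=\sum_SQ_1e^{s\ell}\ge1$. Let $\nu=Q_1e^{s\ell}/Z$ on $S$, and put $\mu=\mathbb E_\nu\ell>L$. Then
$$d_1(\nu)=s\mu-\log Z\le s\mu,\qquad d_2(\nu)\le(s+1)\mu.$$

Given $D\in X$, take $L$ large and put
$$\pi=\frac{y}{\mu-\mathbb E_D\ell},\qquad D'=(1-\pi)D+\pi\nu.$$
Then $D'\in X$ and $\mathbb E_{D'}\ell=\mathbb E_D\ell+y$. As $L\to\infty$, we have $\pi\to0$ and $\pi\mu\to y$. In particular $\|D-D'\|\to0$.

By convexity, each term $F(D(x),Q_i(x))$ increases by at most $\pi F(\nu(x),Q_i(x))$. So the increases total at most $(2s+1)\pi\mu$. The total of the decreases tends to zero by dominated convergence. Hence $\rho(D,D')\le(2s+2)y$ for large $L$. □

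## 6 Remarks

Among the $f$-divergences considered here, Angluin's theorem holds for all lists exactly when the divergence is bounded. Closing a list under averaging restores it for the Kullback-Leibler divergence. It does not do so for any Rényi divergence of finite order $\omega>1$. Such a divergence is an increasing function of an $f$-divergence with $G(t)$ of order $t^{\omega-1}$, so Theorem 8 applies.

The assumption of a common language cannot be dropped from Theorem 5. Suppose $f(0)<\infty=G(\infty)$. Let $\alpha=(1,0)$, $\beta=(1/2,1/2)$, and $u^m=(1,2^{-m})$. Then $\phi_{u^m}(1)=\infty$ while $\phi_{u^m}(0)$ stays bounded. The sources in the proof of Lemma 7 are still admissible and have the same closest members. That proof therefore gives a list of regular grammars, with different languages, that cannot be approached.

Our lower bounds concern convergence to a single hypothesis. They do not prevent a learner from producing changing hypotheses whose divergences tend to the minimum. They also use the full freedom of the source, and prior bounds on its tails may change the answers. We leave open which best probabilities between $1/H_k$ and 1 occur for individual lists when $k\ge3$.

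## 7 Appendix: proof of Lemma 4

Discard rules of probability zero and unreachable nonterminals. Consider a smallest derivation tree for $x$ in the grammar for $Q'$, and let $V$ be its set of nonterminals. No path contains two nodes with the same nonterminal and the same yield. So subtrees with empty yield have height at most $|V|$, and each nonempty interval of $x$ is the yield of at most $|V|$ nonterminal nodes. These intervals are nested or disjoint, so there are at most $2|x|$ of them.

The tree therefore has $O(|x|+1)$ nodes, with a computable constant. This gives a computable integer $B\ge2$ such that
$$1/Q'(x)\le B^{|x|+1}\quad\text{for all }x\in L.$$

Suppose the grammar for $Q$ is regular. From each nonterminal it terminates within a fixed number of steps with at least a fixed positive probability, and both quantities are computable. So we can compute $C$ and $\xi<1$ with $Q(|x|\ge n)\le C\xi^n$. Choose a rational $\zeta>1$ with $\zeta^2\xi<1$, and put $\tau(x)=2\zeta^{|x|}$. The series $\sum\tau^2Q$ converges at a computable rate. If $r$ is large enough that $2^{2^r}\ge B$ and $\zeta^{2^r}\ge B$, then $B^{|x|+1}\le\tau(x)^{2^r}$, as required.

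In the context-free case, consider $g(z)=\sum_xQ(x)z^{|x|}$ on $[0,1]$. This function is continuous and $g(1)=1$. It is one coordinate of the least nonnegative solution of the polynomial system associated with the grammar. So its graph has a first-order definition over the real field, which can be computed from the grammar.

We use the Łojasiewicz inequality [5, Section 2.6]. If $\varphi$ and $\psi$ are continuous semialgebraic functions on $[0,1]$, and $\psi$ vanishes wherever $\varphi$ does, then $|\psi|^m\le C|\varphi|$ for some positive integers $m$ and $C$. Hence
$$(1-g(z))^m\le C(1-z)\quad\text{for }0\le z\le1.$$
Suitable $m$ and $C$ can be found by search, since the theory of the real field is decidable.

Take $z=1-1/n$. Every string of length at least $n$ has $1-z^{|x|}\ge1/2$. Therefore
$$Q(|x|\ge n)\le2(C/n)^{1/m}.$$
Put $\tau(x)=2(|x|+1)^{1/(4m)}$. The strings with $2^l\le|x|<2^{l+1}$ contribute $O(2^{-l/(2m)})$ to $\sum\tau^2Q$, with a computable constant. So the sum is finite and computable.

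Finally, let $h(t)=2^t$, and choose $s$ with $2^s\ge4m+B$. We have $h(\tau)\ge\max\{4,\tau\}$, and $h(t)\ge t^2$ for $t\ge4$. Thus
$$h^{s+1}(\tau)\ge\tau^{2^s}\ge2^B\tau^{4m}\ge(|x|+1)\log_2B.$$
It follows that $h^{s+2}(\tau(x))\ge B^{|x|+1}$, so $r=s+2$ suffices. □
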